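# THE CRITICAL FORCING TERM OF STOCHASTIC INEXACT NEWTON METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inexact Newton method with exact derivatives tolerates any constant forcing term below 1. We determine the number that replaces 1 when the gradient carries persistent additive noise. The linear solver is only required to be odd in the right-hand side, as iterative solvers started from zero are. For every noise law and every residual norm, the critical forcing term is given by an explicit total variation formula. For the Euclidean norm on $\mathbb{R}^n$ and noise with no atom at the origin, it never exceeds the Wallis integral $W_n=\int_0^{\pi/2}\cos^n t\,dt\sim\sqrt{\pi/(2n)}$. Equality holds exactly when the noise has a radially nonincreasing density, however small its variance. No other norm improves on $W_n$ by more than a factor $1+O(n^{-1/2})$. For Gaussian noise we also find the exact threshold for approximate Hessians, and we show that Newton-CG can fail with probability one at $3.2$ times the critical value.

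**Key words.** Stochastic optimization, inexact Newton methods, forcing terms, almost sure convergence, isoperimetric inequalities.

**AMS subject classifications.** 90C15, 65K05, 62L20, 52A40.

## 1. Introduction.

This paper concerns the problem

$$\min_{\mathbf x\in\mathbb R^n}\phi(\mathbf x),\tag{1.1}$$

where $\phi$ is smooth and strongly convex, and $\nabla\phi$ is observed through noise that does not decrease during the computation. Given a noisy gradient $\mathbf g_k$ and a Hessian approximation $B_k$, a stochastic inexact Newton method takes a step of length $\alpha_k$ along a direction $\mathbf d_k$ with

$$\|B_k\mathbf d_k+\mathbf g_k\|\le\delta_k\|\mathbf g_k\|.\tag{1.2}$$

Without noise, the forcing term $\delta_k$ may be any constant below 1, in any norm and any dimension [9, 12]. With noise, di Serafino, Krejić, Krklec Jerinkić and Viola prove almost sure convergence of their SOS method, for bounded iterates, when $\sum_k\alpha_k\delta_k<\infty$ [10, Corollary 3.9]. The same condition appears in [11]. Their experiments with Gaussian noise, however, stop the conjugate gradient (CG) method at the tolerance $\max(0.95^k,10^{-6})$, which is eventually constant. This suggests the question answered here: *how large can a constant forcing term be?*

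Existing analyses do not decide it. Inexact Newton methods with non-vanishing forcing terms are understood when the accuracy of the gradient is controlled along the iterations [4, 5]. With persistent noise, (1.2) permits a bias proportional to $\delta_k\mathbb E\|\mathbf g_k\|$, and the theory of biased stochastic approximation gives convergence only to a neighborhood of the solution [1, 22]. Na and Mahoney [16] obtain exact convergence with a fixed number of sketching steps, but their direction is linear in $\mathbf g_k$. Linearity is lost for CG, and in general for any solver stopped by the test (1.2). The bias of truncated Krylov methods can be removed by randomizing the truncation [15, 20], which replaces that test.

What the usual solvers retain is oddness. The pairing of odd nonlinearities with symmetric noise goes back to Polyak and Tsypkin [19] and is developed in [3, 14]. There the nonlinearity is monotone and acts componentwise or radially, while a linear solver has no such structure.

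Our geometric tools also have precedents. Distances between translates of a measure are related to projection bodies in randomized smoothing [23] and in the theory of random partitions [17]. The constant $1/W_n$ occurs in smoothing over a ball [24].

**Our contribution.** To each noise law and residual norm we attach a number $\delta_*\in[0,1]$, defined in (2.4). With exact Hessians and bounded iterates, every odd solver gives almost sure convergence when $\delta<\delta_*$. Boundedness is automatic for quadratic objectives and for CG. When $\delta>\delta_*$, some odd solver fails on a quadratic. We also characterize the laws with $\delta_*>0$.

The main result evaluates the best possible threshold. For $n\ge2$, the Euclidean norm, and any noise with no atom at the origin,

$$\delta_*\le W_n:=\int_0^{\pi/2}\cos^n t\,dt,\qquad W_2=\frac\pi4,\quad W_3=\frac23,\quad W_n\sim\sqrt{\frac{\pi}{2n}}.\tag{1.3}$$

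Equality holds if and only if the noise has a radially nonincreasing density. The threshold does not depend on the noise level, so arbitrarily small isotropic Gaussian noise lowers it from 1 to $W_n$. Changing the norm cannot restore it, because $1/\delta_*\ge1/W_n-2$ for every norm.

For isotropic Gaussian noise, Richardson iterations fail for every $\delta>W_n$, and CG fails at $\delta=4/\sqrt n$ in high dimension. If the Hessian approximations are only known to have spectrum in $[\mu,L]$, as in [10], the exact threshold is $\frac{2\sqrt{\mu L}}{\mu+L}W_n$. To our knowledge, no sharp threshold for (1.2) under persistent noise was previously known.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $N$ for an arbitrary norm, and $g^{(1)}$ for the first entry of a vector $\mathbf g$. For a signed measure $\nu$, $|\nu|$ is its variation, $\|\nu\|_{TV}=|\nu|(\mathbb R^n)$, and $\nu_{\mathbf y}$ is its translate by $\mathbf y$. Integrals in $d\mathbf u$ use the uniform probability on the unit sphere, and

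$$\beta_n:=\int|u^{(1)}|\,d\mathbf u=\frac1{nW_n}.$$

The letters $c$ and $C$ denote positive constants independent of $k$, which may change from line to line. "Almost surely" is shortened to "a.s."

**Outline of the paper.** Section 2 states the algorithm and defines $\delta_*$. Section 3 shows that $\delta_*$ is the convergence threshold. Section 4 proves (1.3) and treats general norms. Section 5 deals with Gaussian noise, and section 6 concludes.

## 2. Preliminaries.

We study the SOS iteration of [10] with a constant forcing term and an arbitrary residual norm. The initial line-search phase of LSOS is not considered.

**Algorithm 2.1** SOS with a constant forcing term

1: given $\mathbf x_0\in\mathbb R^n$, $\delta\in[0,1)$, a norm $N$ and gains $\{\alpha_k\}$
2: **for** $k=0,1,2,\dots$ **do**
3: obtain $B_k$ and $\mathbf g_k=\nabla\phi(\mathbf x_k)+\boldsymbol\varepsilon_k$
4: apply a solver $\mathcal S_k$ to get $\mathbf d_k=\mathcal S_k(\mathbf g_k)$ with $N(B_k\mathbf d_k+\mathbf g_k)\le\delta N(\mathbf g_k)$
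5: set $\mathbf x_{k+1}=\mathbf x_k+\alpha_k\mathbf d_k$
6: **end for**

Let $\mathbf x_*$ solve (1.1) and put $\mathbf y_k=\nabla\phi(\mathbf x_k)$. The $\sigma$-algebra $\mathcal F_k$ contains the history up to $\mathbf x_k$, the matrix $B_k$, and any internal randomness of $\mathcal S_k$.

ASSUMPTION 2.1. *The function $\phi$ is $C^2$, each $B_k$ is symmetric, and the spectra of $\nabla^2\phi(\mathbf x)$ and $B_k$ lie in $[\mu,L]$, with $\mu>0$.*

ASSUMPTION 2.2. *The gains are deterministic and positive, with $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.*

ASSUMPTION 2.3. *Each $\boldsymbol\varepsilon_k$ is independent of $\mathcal F_k$ and has law $P$, with zero mean and finite second moment.*

ASSUMPTION 2.4. *The map $\mathcal S_k$ is $\mathcal F_k\otimes$Borel measurable and odd. Its residual $\mathbf r_k(\mathbf g)=B_k\mathcal S_k(\mathbf g)+\mathbf g$ satisfies $N(\mathbf r_k(\mathbf g))\le\delta N(\mathbf g)$ for all $\mathbf g$.*

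Assumption 2.4 covers CG, MINRES, Chebyshev and convergent stationary iterations, with or without a linear preconditioner, when they start from zero and stop by the residual test. Some such restriction is needed, since the non-odd residual $\delta\|\mathbf g\|\mathbf e_1$ has nonzero mean even at $\mathbf x_*$. The assumptions give

$$\mathbb E(\|\mathbf d_k\|^2|\mathcal F_k)\le C(1+\|\mathbf y_k\|^2).\tag{2.1}$$

The Robbins–Siegmund theorem [21] states that if $U_k,\zeta_k\ge0$ are adapted and $\mathbb E(U_{k+1}|\mathcal F_k)\le(1+C\alpha_k^2)U_k+C\alpha_k^2-\zeta_k$, then a.s. $U_k$ converges and $\sum_k\zeta_k<\infty$. We mostly use the following consequence.

LEMMA 2.5. *Let $U_k\ge0$ be adapted, let $\tau$ be a stopping time, and let $\psi\ge0$ be continuous on $[0,\infty)$ and positive on $(0,\infty)$. Suppose that on $\{k<\tau\}$*

$$\mathbb E(U_{k+1}|\mathcal F_k)\le U_k-\alpha_k\psi(U_k)+C\alpha_k^2(1+U_k).$$

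*Then $U_k\to0$ a.s. on $\{\tau=\infty\}$.*

*Proof.* Apply the theorem to $U_{\min(k,\tau)}$. On $\{\tau=\infty\}$, $U_k$ converges and $\sum_k\alpha_k\psi(U_k)<\infty$. A positive limit would contradict $\sum_k\alpha_k=\infty$. ∎

Let $\boldsymbol\varepsilon$ have law $P$, and define

$$R(\mathbf y)=\sup\{\mathbb EF(\mathbf y+\boldsymbol\varepsilon):\ F:\mathbb R^n\to\mathbb R\text{ odd and Borel},\ |F|\le N\}.\tag{2.2}$$

Let $\check P_{\mathbf y}$ be the law of $-(\mathbf y+\boldsymbol\varepsilon)$. The integral $\frac12\int F\,d(P_{\mathbf y}-\check P_{\mathbf y})$ equals $\mathbb EF(\mathbf y+\boldsymbol\varepsilon)$ for odd $F$, and vanishes for even $F$. Hence

$$R(\mathbf y)=\frac12\int N(\mathbf g)\,d|P_{\mathbf y}-\check P_{\mathbf y}|(\mathbf g),\tag{2.3}$$

and it suffices in (2.2) to use continuous $F$ with compact support. The *critical forcing term* is

$$\delta_*=\frac1\Lambda,\qquad\Lambda=\sup_{\mathbf y\ne\mathbf 0}\frac{R(\mathbf y)}{N(\mathbf y)}.\tag{2.4}$$

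Linear choices of $F$ show that $\delta_*\le1$, and $\delta_*=1$ when there is no noise. Multiplying $\boldsymbol\varepsilon$ or $N$ by a positive constant leaves $\delta_*$ unchanged.

LEMMA 2.6. *If $\Lambda<\infty$, then $P$ is symmetric. Under Assumptions 2.3 and 2.4, the mean residual $\bar{\mathbf r}_k=\mathbb E(\mathbf r_k(\mathbf g_k)|\mathcal F_k)$ then satisfies $N(\bar{\mathbf r}_k)\le\delta\Lambda N(\mathbf y_k)$.*

*Proof.* As a supremum of continuous functions, $R$ is lower semicontinuous. Thus $R(\mathbf 0)=0$, and (2.3) gives symmetry. If $\ell$ is a linear functional with $|\ell|\le N$, then $\ell\circ\mathbf r_k$ is odd and bounded in modulus by $\delta N$. Therefore $\ell(\bar{\mathbf r}_k)\le\delta R(\mathbf y_k)\le\delta\Lambda N(\mathbf y_k)$. Take the supremum over $\ell$. ∎

## 3. Convergence theory with a constant forcing term.

We start with exact Hessians. To handle a nonsmooth norm we use a Moreau envelope as Lyapunov function, an idea taken from [7].

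THEOREM 3.1. *Let Assumptions 2.1 to 2.4 hold, let $\nabla^2\phi$ be Lipschitz continuous, and let $B_k=\nabla^2\phi(\mathbf x_k)$. If $\delta<\delta_*$, then $\mathbf x_k\to\mathbf x_*$ a.s. on the event that $\{\mathbf x_k\}$ is bounded. This event has probability one in each of the following cases:*

*(a) $\phi$ is quadratic;*

*(b) $\mathbf g^\top\mathcal S_k(\mathbf g)\le-c\|\mathbf g\|^2$ for all $k$ and $\mathbf g$.*

*Proof.* Fix $\theta\in(\delta\Lambda,1)$. The function

$$V(\mathbf y)=\min_{\mathbf z}\{N(\mathbf z)^2+t^{-1}\|\mathbf y-\mathbf z\|^2\}$$

is convex, homogeneous of degree two, and has Lipschitz gradient. As $t\downarrow0$ it increases to $N^2$, uniformly on the unit sphere. Choose $t$ so that $\theta N^2\le V\le N^2$. Lemma 2.6 gives $V(\bar{\mathbf r}_k)\le\theta^2N(\mathbf y_k)^2\le\theta V(\mathbf y_k)$. By convexity,

$$\nabla V(\mathbf y_k)^\top(\bar{\mathbf r}_k-\mathbf y_k)\le V(\bar{\mathbf r}_k)-V(\mathbf y_k)\le-(1-\theta)V(\mathbf y_k).\tag{3.1}$$

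Let $L_H$ be the Lipschitz constant of the Hessian. We have $\|\mathbf y_{k+1}-\mathbf y_k\|\le L\alpha_k\|\mathbf d_k\|$ and

$$\|\mathbf y_{k+1}-\mathbf y_k-\alpha_k(\mathbf r_k(\mathbf g_k)-\mathbf g_k)\|\le\tfrac12L_H\alpha_k^2\|\mathbf d_k\|^2.$$

The descent lemma for $V$, together with (2.1) and (3.1), yields

$$\mathbb E(V(\mathbf y_{k+1})|\mathcal F_k)\le(1-(1-\theta)\alpha_k)V(\mathbf y_k)+C\alpha_k^2(1+L_H\|\mathbf y_k\|)(1+V(\mathbf y_k)).$$

Applying Lemma 2.5 with $\tau=\inf\{k:\|\mathbf y_k\|>K\}$, for each integer $K$, proves the first claim. In case (a) we have $L_H=0$ and may take $\tau=\infty$.

In case (b), write $\mathbf y_k=\mathbf g_k-\boldsymbol\varepsilon_k$. The Cauchy–Schwarz inequality and (2.1) give

$$\mathbf y_k^\top\mathbb E(\mathbf d_k|\mathcal F_k)\le-c\|\mathbf y_k\|^2+C(1+\|\mathbf y_k\|).$$

For some $K>0$ this is nonpositive whenever $\phi(\mathbf x_k)-\phi(\mathbf x_*)\ge K$. Let $\chi$ be a nondecreasing $C^2$ function that vanishes on $[0,K]$ and is the identity on $[2K,\infty)$. Then $U=\chi(\phi-\phi(\mathbf x_*))$ has bounded Hessian, and $\|\nabla\phi\|^2\le C(1+U)$. Hence

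$$\mathbb E(U(\mathbf x_{k+1})|\mathcal F_k)\le U(\mathbf x_k)+C\alpha_k^2(1+U(\mathbf x_k)).$$

So $U(\mathbf x_k)$ converges a.s., and $\{\mathbf x_k\}$ is a.s. bounded. ∎

CG satisfies (b) with $c=1/L$. Indeed, at a CG iterate $\mathbf g^\top\mathbf d$ is twice the value of the quadratic model, and this value is at most $-\|\mathbf g\|^2/(2L)$ from the first step on.

Next we show that $\delta_*$ cannot be increased, for any noise law or norm.

THEOREM 3.2. *Let Assumption 2.3 hold, let $\delta\in(\delta_*,1)$, and let $\phi(\mathbf x)=\frac12\mathbf x^\top H\mathbf x$ with $B_k=H\succ0$. There exist a continuous solver independent of $k$ and satisfying Assumption 2.4, a point $\mathbf x_0$, and a constant $C$ such that, for every gain sequence,*

$$\mathbb P\Big(\inf_k\|\mathbf x_k-\mathbf x_*\|>0\Big)\ge1-C\sum_k\alpha_k^2.$$

*Proof.* Since $\delta\Lambda>1$, there are $\mathbf v$ with $N(\mathbf v)=1$, a number $\bar s>0$, and an odd, continuous, compactly supported $F$ with $|F|\le N$, such that

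$$m(\bar s\mathbf v)>\bar s,\qquad\text{where }m(\mathbf y)=\delta\,\mathbb EF(\mathbf y+\boldsymbol\varepsilon).$$

The function $m$ is bounded and continuous. Choose $\eta\in(0,\bar s/3)$ such that $m(s\mathbf v+\mathbf z)\ge\bar s$ whenever $|s-\bar s|\le\eta$ and $N(\mathbf z)\le\eta$. By enlarging $C$, we may assume that $\alpha_k(\bar s+\sup|m|)\le\eta$ for all $k$. In particular $\alpha_k<1$.

Take $\mathcal S(\mathbf g)=H^{-1}(\delta F(\mathbf g)\mathbf v-\mathbf g)$ and $\mathbf y_0=\bar s\mathbf v$. Then

$$\mathbf y_{k+1}=(1-\alpha_k)\mathbf y_k+\alpha_km(\mathbf y_k)\mathbf v+\alpha_k\mathbf w_k,$$

where the $\mathbf w_k$ are martingale differences with bounded conditional second moments. Thus $\mathbf y_k=s_k\mathbf v+\mathbf z_k$, where $s_0=\bar s$, $\mathbf z_0=\mathbf 0$ and

$$s_{k+1}=(1-\alpha_k)s_k+\alpha_km(\mathbf y_k),\qquad\mathbf z_{k+1}=(1-\alpha_k)\mathbf z_k+\alpha_k\mathbf w_k.$$

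The process $\|\mathbf z_k\|^2+C\sum_{j\ge k}\alpha_j^2$ is a nonnegative supermartingale. By the maximal inequality, $\sup_kN(\mathbf z_k)\le\eta$ with probability at least $1-C\sum_k\alpha_k^2$.

On this event $s_k\ge\bar s-\eta$ for all $k$, by induction. If $s_k\in[\bar s-\eta,\bar s]$, then $s_{k+1}\ge s_k$. If $s_k>\bar s$, then $s_{k+1}\ge\bar s-\alpha_k(\bar s+\sup|m|)\ge\bar s-\eta$. Consequently $N(\mathbf y_k)\ge\bar s-2\eta>\bar s/3$ for all $k$. ∎

The following result identifies the laws that allow a positive constant forcing term. We use standard facts on functions of bounded variation (BV) from [2, Chapter 3].

PROPOSITION 3.3. *Let $Q$ be the measure $N(\mathbf g)P(d\mathbf g)$. Then $\delta_*>0$ if and only if $P$ is symmetric and $Q$ has a density $q\in BV(\mathbb R^n)$. In that case*

$$\|Q_{\mathbf y}-Q\|_{TV}\le(\Lambda+1)N(\mathbf y)\quad\text{for all }\mathbf y.\tag{3.2}$$

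*Proof.* By Lemma 2.6 we may assume that $P$ is symmetric, so that $\check P_{\mathbf y}=P_{-\mathbf y}$. Since $|N(\mathbf g)-N(\mathbf g\mp\mathbf y)|\le N(\mathbf y)$, we have $\|NP_{\pm\mathbf y}-Q_{\pm\mathbf y}\|_{TV}\le N(\mathbf y)$. By (2.3),

$$\big|\,2R(\mathbf y)-\|Q_{2\mathbf y}-Q\|_{TV}\big|\le2N(\mathbf y).$$

This proves (3.2). It also shows that $\Lambda<\infty$ if and only if $\|Q_{\mathbf y}-Q\|_{TV}\le C\|\mathbf y\|$ for all $\mathbf y$. The last property characterizes finite measures with a BV density. ∎

Thus $\delta_*=0$ for asymmetric noise and for nonzero noise with finitely many values. At the level of generality of [10], no positive constant forcing term is safe.

We now allow any Hessian approximations satisfying Assumption 2.1, and set

$$\gamma=\frac{2\sqrt{\mu L}}{\mu+L}.$$

THEOREM 3.4. *Let Assumptions 2.1 to 2.4 hold with $N=\|\cdot\|$. If $\delta<\gamma\delta_*$, then $\mathbf x_k\to\mathbf x_*$ a.s.*

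*Proof.* From $(B_k^{-1}-L^{-1}I)(\mu^{-1}I-B_k^{-1})\succeq0$ and the arithmetic–geometric mean inequality we get the Kantorovich bound $\mathbf y^\top B_k^{-1}\mathbf y\ge\gamma\|\mathbf y\|\|B_k^{-1}\mathbf y\|$. By Lemma 2.6,

$$\mathbf y_k^\top\mathbb E(\mathbf d_k|\mathcal F_k)=(B_k^{-1}\mathbf y_k)^\top(\bar{\mathbf r}_k-\mathbf y_k)\le-\frac{\gamma-\delta\Lambda}{L}\|\mathbf y_k\|^2.$$

Let $U_k=\phi(\mathbf x_k)-\phi(\mathbf x_*)$, so that $2\mu U_k\le\|\mathbf y_k\|^2\le2LU_k$. The descent lemma and (2.1) give the hypothesis of Lemma 2.5 with $\tau=\infty$ and a linear $\psi$. ∎

*Remark* 3.5. In Theorem 3.1(a) and Theorem 3.4 the function $\psi$ is linear and $\tau=\infty$. Taking expectations and using induction, we get $\mathbb E\|\mathbf x_k-\mathbf x_*\|^2=O(1/k)$ for $\alpha_k=a/(k+1)$ with $a$ large enough.

## 4. The largest critical forcing term.

From now on $n\ge2$. A density is *radially nonincreasing* if it is a nonincreasing function of $\|\mathbf g\|$. Isotropic Gaussian and Student laws, and uniform laws on centered balls, have such densities.

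LEMMA 4.1. *Let $N=\|\cdot\|$ and let $P$ have a radially nonincreasing density $p$. For $\mathbf y\ne\mathbf 0$ and $\mathbf g=\mathbf y+\boldsymbol\varepsilon$,*

$$R(\mathbf y)=\mathbb E\big(\|\mathbf g\|\operatorname{sign}(\mathbf y^\top\mathbf g)\big)<\frac{\|\mathbf y\|}{W_n}.\tag{4.1}$$

*Proof.* The difference $p(\mathbf g-\mathbf y)-p(\mathbf g+\mathbf y)$ is nonnegative for $\mathbf y^\top\mathbf g>0$ and nonpositive for $\mathbf y^\top\mathbf g<0$. With (2.3), this gives the equality.

The expectation in (4.1) is linear in $P$, and $P$ is a mixture of uniform laws on centered balls. After scaling and rotation, it suffices to treat the uniform law on the unit ball $\mathbb B$, with $\mathbf y=s\mathbf e_1$ and $s>0$.

Odd functions integrate to zero over $(\mathbb B+\mathbf y)\cap(\mathbb B-\mathbf y)$. The set $G=(\mathbb B+\mathbf y)\setminus(\mathbb B-\mathbf y)$ lies in $\{g^{(1)}>0\}$. Therefore

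$$\operatorname{vol}(\mathbb B)\,R(\mathbf y)=\int_G\|\mathbf g\|\,d\mathbf g,\qquad\operatorname{vol}(\mathbb B)\,s=\int_Gg^{(1)}\,d\mathbf g.$$

For a unit vector $\mathbf u$ with $z=u^{(1)}>0$, put $a=sz$ and $b=\sqrt{\max(1-s^2+a^2,0)}$. Up to endpoints, $t\mathbf u\in G$ exactly when $|a-b|<t<a+b$. In polar coordinates,

$$\frac s{R(\mathbf y)}=\frac{\int_{z>0}z\,h(z)\,d\mathbf u}{\int_{z>0}h(z)\,d\mathbf u},\qquad h(z)=(a+b)^{n+1}-|a-b|^{n+1}.\tag{4.2}$$

We claim that $h(z)/z$ is nondecreasing and nonconstant on $(0,1)$. If $s\le1$, then $b\ge a$ and

$$\frac{h(z)}a=2\sum_{j\text{ odd}}\binom{n+1}ja^{j-1}b^{n+1-j},$$

where $a$ and $b$ increase strictly with $z$. If $s>1$, then $b/a\in[0,1)$ is nondecreasing in $z$, and

$$\frac{h(z)}a=a^n\big[(1+b/a)^{n+1}-(1-b/a)^{n+1}\big].$$

This is nondecreasing, zero near $z=0$, and positive near $z=1$. The claim follows.

Apply Chebyshev's integral inequality to $z$ and $h(z)/z$, under the measure $z\,d\mathbf u$ on the hemisphere. The inequality is strict, since $z$ has a positive density on $(0,1)$. From (4.2),

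$$\frac s{R(\mathbf y)}>\frac{\int_{z>0}z^2\,d\mathbf u}{\int_{z>0}z\,d\mathbf u}=\frac1{n\beta_n}=W_n.\qquad∎$$

We can now prove the main result.

THEOREM 4.2. *Let $N=\|\cdot\|$ and $P(\{\mathbf 0\})=0$. Then $\delta_*\le W_n$. Equality holds if and only if $P$ has a radially nonincreasing density.*

*Proof.* We may assume $\Lambda<\infty$. Put $\Omega=\mathbb R^n\setminus\{\mathbf 0\}$. By Proposition 3.3, $P$ is symmetric and has a density $p=q/\|\mathbf g\|\in BV_{\rm loc}(\Omega)$. Write its distributional gradient as $Dp=\boldsymbol\nu|Dp|$, with $\|\boldsymbol\nu\|=1$.

Let $\mathbf u$ be a unit vector, and let $F\in C_c^\infty(\Omega)$ satisfy $|F(\mathbf g)|\le\|\mathbf g\|$. By (2.3),

$$|\mathbb EF(\boldsymbol\varepsilon+s\mathbf u)-\mathbb EF(\boldsymbol\varepsilon-s\mathbf u)|\le2R(s\mathbf u)\le2\Lambda s.$$

Dividing by $2s$ and letting $s\downarrow0$ gives $|\int p\,\partial_{\mathbf u}F\,d\mathbf g|\le\Lambda$. Taking the supremum over $F$, we obtain $\int_\Omega\|\mathbf g\|\,|\mathbf u^\top\boldsymbol\nu|\,d|Dp|\le\Lambda$. Averaging over $\mathbf u$ yields

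$$\beta_n\int_\Omega\|\mathbf g\|\,d|Dp|\le\Lambda.\tag{4.3}$$

Take $\chi\in C_c^\infty(\mathbb R)$ with $\chi(0)=1$, and let $\chi_j(\mathbf g)=\chi(j^{-1}\log\|\mathbf g\|)$. On $\Omega$ we have $\chi_j\to1$ and $\operatorname{div}(\chi_j\mathbf g)\to n$, pointwise and boundedly. Integration by parts and dominated convergence, justified by (4.3), give

$$n=-\int_\Omega\mathbf g^\top\boldsymbol\nu\,d|Dp|\le\int_\Omega\|\mathbf g\|\,d|Dp|\le\frac\Lambda{\beta_n}.\tag{4.4}$$

Hence $\Lambda\ge n\beta_n=1/W_n$. By Lemma 4.1, equality holds for radially nonincreasing densities.

Conversely, equality in (4.4) forces $\boldsymbol\nu=-\mathbf g/\|\mathbf g\|$, $|Dp|$-almost everywhere. Let $A$ be skew-symmetric, $F\in C_c^\infty(\Omega)$ and $F_t(\mathbf g)=F(e^{tA}\mathbf g)$. Then

$$\frac d{dt}\int F_t\,p\,d\mathbf g=\int\operatorname{div}(F_tA\mathbf g)\,p\,d\mathbf g=-\int F_t\,(A\mathbf g)^\top\boldsymbol\nu\,d|Dp|=0.$$

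So $p$ is rotation invariant. Its radial derivative is the nonpositive measure $-|Dp|$, and thus $p$ has a radially nonincreasing version. ∎

For the extremal laws, the endpoint belongs to the convergent side.

COROLLARY 4.3. *Let $N=\|\cdot\|$ and let $P$ have a radially nonincreasing density. The conclusions of Theorem 3.1 hold for every $\delta\le W_n$, and those of Theorem 3.2 hold for every $\delta\in(W_n,1)$.*

*Proof.* Only $\delta=W_n$ needs an argument. Repeat the proof of Theorem 3.1 with $V=\|\cdot\|^2$. Since $\|\bar{\mathbf r}_k\|\le W_nR(\mathbf y_k)$, the left-hand side of (3.1) is at most $-\psi(V(\mathbf y_k))$, where $\psi(s^2)=2s\,(s-W_nR(s\mathbf e_1))$. By (4.1), $\psi$ is continuous, and it is positive for $s>0$. Lemma 2.5 applies. ∎

It is natural to try to escape the dependence on $n$ by measuring residuals in a norm adapted to the noise. We rule this out with the affine Pólya–Szegő principle, which grew out of Zhang's affine Sobolev inequality [25]. The statement below is the case $p=1$ of the principle in [8]; see also [13, (1.2)–(1.3)].

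THEOREM 4.4. *Let $f\in W^{1,1}(\mathbb R^n)$ be nonzero, and let $f^\star$ be its symmetric decreasing rearrangement. Then $f^\star\in W^{1,1}(\mathbb R^n)$ and*

$$\beta_n\|\nabla f^\star\|_{L^1}\le\Big(\int\|\partial_{\mathbf u}f\|_{L^1}^{-n}\,d\mathbf u\Big)^{-1/n}.$$

THEOREM 4.5. *For every norm $N$ and every noise law with $P(\{\mathbf 0\})=0$,*

$$\frac1{\delta_*}\ge\frac1{W_n}-2.$$

*Hence the supremum of $\delta_*$ over all such norms and laws is $(1+O(n^{-1/2}))\sqrt{\pi/(2n)}$.*

*Proof.* Assume $\Lambda<\infty$. Scale $N$ so that its unit ball has the volume of $\mathbb B$. Then $\int N(\mathbf u)^{-n}d\mathbf u=1$, and the symmetric decreasing rearrangement of $1/N$ is $1/\|\cdot\|$.

Let $f$ be a standard mollification of the density $q$ from Proposition 3.3. By (3.2), $\|\partial_{\mathbf u}f\|_{L^1}\le(\Lambda+1)N(\mathbf u)$. Theorem 4.4 then gives $\beta_n\|\nabla f^\star\|_{L^1}\le\Lambda+1$. By the Hardy–Littlewood rearrangement inequality and a radial integration by parts,

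$$\int\frac{f(\mathbf g)}{N(\mathbf g)}\,d\mathbf g\le\int\frac{f^\star(\mathbf g)}{\|\mathbf g\|}\,d\mathbf g=\frac{\|\nabla f^\star\|_{L^1}}{n-1}\le\frac{\Lambda+1}{(n-1)\beta_n}.$$

As the mollification radius tends to zero, Fatou's lemma shows that the left-hand side has lower limit at least $\int q/N=1$. Therefore

$$\Lambda\ge(n-1)\beta_n-1\ge\frac1{W_n}-2.$$

The last assertion follows because $W_n$ is attained and $W_n=(1+O(1/n))\sqrt{\pi/(2n)}$. ∎

*Remark* 4.6. By (2.2), $\delta_*$ is invariant under a simultaneous linear change of variables in the noise and the norm. For noise $\mathcal N(\mathbf 0,\Sigma)$ with $\Sigma\succ0$, the norm $\|\Sigma^{-1/2}\mathbf g\|$ therefore has threshold exactly $W_n$. By Theorem 4.5, this choice is asymptotically optimal.

## 5. Specializing to Gaussian noise.

In this section $N=\|\cdot\|$ and $P=\mathcal N(\mathbf 0,\sigma^2I)$, the gradient noise used in [10, section 7.1]. By scaling we take $\sigma=1$. For Borel $F$ of polynomial growth, the function $\mathbf y\mapsto\mathbb EF(\mathbf y+\boldsymbol\varepsilon)$ is smooth, with gradient $\mathbb E(F(\boldsymbol\varepsilon)\boldsymbol\varepsilon)$ at the origin. In particular, by (4.1),

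$$\lim_{\mathbf y\to\mathbf 0}\frac{R(\mathbf y)}{\|\mathbf y\|}=\mathbb E(\|\boldsymbol\varepsilon\|\,|\varepsilon^{(1)}|)=n\beta_n=\frac1{W_n}.\tag{5.1}$$

Above the threshold, the solution itself can thus become repelling. The next lemma turns repulsion into non-convergence, in the spirit of [6, 18].

LEMMA 5.1. *Let Assumption 2.2 hold and let $\mathbf z_{k+1}=\mathbf z_k+\alpha_k\boldsymbol\xi_k$ be an adapted sequence. Let $\mathbf v_k$ be $\mathcal F_k$-measurable unit vectors with $\mathbf v_k^\top\mathbf z_k=\|\mathbf z_k\|$. Suppose that on events $A_k\in\mathcal F_k$, conditionally on $\mathcal F_k$, the variable $\mathbf v_k^\top\boldsymbol\xi_k$ has nonnegative mean, variance at least $c$, and fourth moment at most $C$. Then*

$$\mathbb P(\mathbf z_k\to\mathbf 0\text{ and }A_k\text{ holds for all large }k)=0.$$

*Proof.* On $A_k$, let $\eta_k=\mathbf v_k^\top\boldsymbol\xi_k-\mathbb E(\mathbf v_k^\top\boldsymbol\xi_k|\mathcal F_k)$. Off $A_k$, let $\eta_k$ be an independent symmetric sign, which we add to $\mathcal F_{k+1}$. Put $T_k=\sum_{j\ge k}\alpha_j\eta_j$ and $s_k^2=\sum_{j\ge k}\alpha_j^2$.

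Write $\mathbb E_k$ for expectation given $\mathcal F_k$. Orthogonality and Burkholder's inequality give

$$\mathbb E_kT_k=0,\qquad\mathbb E_kT_k^2\ge cs_k^2,\qquad\mathbb E_kT_k^4\le Cs_k^4.$$

By Hölder's inequality, $\mathbb E_k\max(T_k,0)=\frac12\mathbb E_k|T_k|\ge cs_k$. By the Cauchy–Schwarz inequality, $\mathbb P(T_k>0|\mathcal F_k)\ge c$. For each $K$, the event $\{T_k\le0\text{ for all }k\ge K\}$ therefore has conditional probability at most $1-c$ given any $\mathcal F_k$ with $k\ge K$. Lévy's zero–one law shows that it is null.

On $A_j$ we have $\|\mathbf z_{j+1}\|\ge\mathbf v_j^\top\mathbf z_{j+1}\ge\|\mathbf z_j\|+\alpha_j\eta_j$. On the event in the statement, summing gives $T_k\le-\|\mathbf z_k\|\le0$ for all large $k$. That event is therefore null. ∎

LEMMA 5.2. *Let $\phi(\mathbf x)=\frac12\mathbf x^\top H\mathbf x$ and $B_k=H\succ0$. Let Assumptions 2.2 to 2.4 hold with a fixed residual map $\mathbf r$ whose entry $r^{(1)}(\mathbf g)$ is odd in the variable $g^{(1)}$. If*

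$$\mathbb E\big(r^{(1)}(\boldsymbol\varepsilon)\,\varepsilon^{(1)}\big)>1,\tag{5.2}$$

*then $\mathbb P(\mathbf x_k\to\mathbf x_*)=0$.*

*Proof.* We have $y_{k+1}^{(1)}=y_k^{(1)}+\alpha_kF(\mathbf g_k)$, where $F(\mathbf g)=r^{(1)}(\mathbf g)-g^{(1)}$. The smooth function $m(\mathbf y)=\mathbb EF(\mathbf y+\boldsymbol\varepsilon)$ vanishes when $y^{(1)}=0$, and $\partial_1m(\mathbf 0)>0$ by (5.2). So $m(\mathbf y)$ has the sign of $y^{(1)}$ near the origin.

The variance of $F(\mathbf y+\boldsymbol\varepsilon)$ is continuous in $\mathbf y$. It is positive at $\mathbf y=\mathbf 0$, because $F(\boldsymbol\varepsilon)$ is correlated with $\varepsilon^{(1)}$. The fourth moment is locally bounded. Apply Lemma 5.1 to the scalar sequence $y_k^{(1)}$, with $A_k=\{\|\mathbf y_k\|\le\eta\}$ and $\eta$ small. ∎

The solver in Theorem 3.2 was built from the noise law. We now show that Krylov solvers with the usual stopping test fail as well.

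THEOREM 5.3. *Let $\phi(\mathbf x)=\frac12\mathbf x^\top H\mathbf x$ and $B_k=H$. Start the inner solver from zero and stop it at the first iterate that passes the residual test. In each of the following cases, $\mathbb P(\mathbf x_k\to\mathbf x_*)=0$ for every $\mathbf x_0$ and all gains satisfying Assumption 2.2.*

*(i) $\delta\in(W_n,1)$, $H=\operatorname{diag}(\lambda,1,\dots,1)$ with $\lambda$ large enough, and the solver is Richardson's iteration with step lengths $1,1,\lambda^{-2},\lambda^{-2},\dots$*

*(ii) $n=2l+1$ is larger than an absolute constant, $\delta\in[4/\sqrt n,1/4]$, $H=\operatorname{diag}(4,I_l,2I_l)$, and the solver is CG.*

*Proof.* In both cases the inner residuals are $p_j(H)\mathbf g$, where the polynomials $p_j$ and the stopping index depend only on the squared entries of $\mathbf g$. Hence $r^{(1)}$ is odd in $g^{(1)}$, and it remains to check (5.2).

(i) Let $\lambda>2$. The first inner residual is $(1-\lambda)g^{(1)}\mathbf e_1$. For $j\ge2$ the $j$th one is

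$$(1-1/\lambda)^{j-2}(\lambda-1)^2g^{(1)}\mathbf e_1.$$

If $(\lambda-1)|g^{(1)}|>\delta\|\mathbf g\|$, the test is first passed after step 2. In that case $r^{(1)}(\mathbf g)=\omega\,\delta\|\mathbf g\|\operatorname{sign}g^{(1)}$ for some $\omega\in(1-1/\lambda,1]$. By dominated convergence and (5.1), the left-hand side of (5.2) tends to $\delta/W_n>1$ as $\lambda\to\infty$.

(ii) Let $\mathbf g=\boldsymbol\varepsilon$ and $Z=\varepsilon^{(1)}$. For $t\in\{1,2,4\}$, let $w_t$ be the squared norm of the projection of $\mathbf g$ onto the eigenspace of $t$. The polynomial $p_j$ minimizes $\sum_tw_tp(t)^2/t$ among polynomials of degree at most $j$ with $p(0)=1$. Thus $p_3(H)=0$, and $p_1(t)=1-t/\bar t$ with $\bar t=\sum_ttw_t/\sum_tw_t\in[1,4]$.

For quadratic polynomials, $p(0)=\sum_t\ell_tp(t)$ with $(\ell_1,\ell_2,\ell_4)=(8/3,-2,1/3)$. Minimizing under this constraint gives

$$p_2(t)=\frac{t\ell_t/w_t}{\sum_ss\ell_s^2/w_s}.$$

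In particular $p_1(4)\ge-3$ and $p_2(4)\ge0$, so $r^{(1)}(\boldsymbol\varepsilon)Z\ge-3Z^2$.

Let $n\to\infty$ with any $\delta=\delta(n)\in[4/\sqrt n,1/4]$. Realize all dimensions on one probability space, with $Z$ fixed and $w_1/n,\,w_2/n\to1/2$ a.s. Since $w_4=Z^2$, the formulas above give, a.s.,

$$\frac{\|p_1(H)\mathbf g\|}{\|\mathbf g\|}\to\frac13,\qquad p_2(4)\to3,\qquad\|p_2(H)\mathbf g\|\to3|Z|,\qquad\liminf\delta\|\mathbf g\|\ge4.$$

Eventually CG does not stop at step 1, so $r^{(1)}(\boldsymbol\varepsilon)Z\ge0$. If $|Z|<4/3$, it eventually stops at step 2. By Fatou's lemma,

$$\liminf_n\mathbb E\big(r^{(1)}(\boldsymbol\varepsilon)Z\big)\ge3\,\mathbb E\big(Z^2\mathbf 1_{|Z|<4/3}\big)=1.14\ldots>1.$$

Since the sequence $\delta(n)$ was arbitrary, (5.2) holds on the whole interval for all large odd $n$. ∎

Finally, we show that the factor $\gamma$ in Theorem 3.4 is exact.

THEOREM 5.4. *Under Assumptions 2.1 to 2.4, $\mathbf x_k\to\mathbf x_*$ a.s. whenever $\delta<\gamma W_n$. If $\delta\in(\gamma W_n,1)$ and $\phi(\mathbf x)=\frac\mu2\|\mathbf x\|^2$, there are $B_k$ and $\mathcal S_k$, depending only on $\mathbf x_k$ and satisfying these assumptions, for which $\mathbb P(\mathbf x_k\to\mathbf x_*)=0$.*

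*Proof.* The first claim follows from Theorems 3.4 and 4.2.

For the second, let $\mathbf v_k=\mathbf y_k/\|\mathbf y_k\|$, with $\mathbf v_k=\mathbf e_1$ if $\mathbf y_k=\mathbf 0$. Let $O_k$ be the Householder reflection, or the identity, that maps $(\sqrt\mu,\sqrt L,0,\dots,0)^\top/\sqrt{\mu+L}$ to $\mathbf v_k$. Set

$$B_k=O_k\operatorname{diag}(\mu,L,\dots,L)O_k,\qquad\mathbf w_k=\mu B_k^{-1}\mathbf v_k.$$

A direct computation gives $\mathbf w_k^\top\mathbf v_k=\gamma\|\mathbf w_k\|$ and $\mu/L\le\|\mathbf w_k\|\le1$. Use the solver with residual

$$\mathbf r_k(\mathbf g)=\delta\|\mathbf g\|\operatorname{sign}(\mathbf v_k^\top\mathbf g)\,\frac{\mathbf w_k}{\|\mathbf w_k\|}.$$

Then $\mathbf y_{k+1}=\mathbf y_k+\alpha_k\boldsymbol\xi_k$, where $\boldsymbol\xi_k=\mu\mathbf d_k$ and

$$\mathbf v_k^\top\boldsymbol\xi_k=\delta\|\mathbf w_k\|\|\mathbf g_k\|\operatorname{sign}(\mathbf v_k^\top\mathbf g_k)-\mathbf w_k^\top\mathbf g_k.$$

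The conditional mean of this variable is $\|\mathbf w_k\|(\delta R(\mathbf y_k)-\gamma\|\mathbf y_k\|)$. By (5.1) it is nonnegative for small $\mathbf y_k$.

The conditional variance is continuous in $(\mathbf y_k,\mathbf v_k,\mathbf w_k)$. It is positive, because the displayed function of $\mathbf g_k$ jumps across a hyperplane. By compactness, for $\|\mathbf y_k\|\le1$ the variance is bounded away from zero and the fourth moment is bounded. Lemma 5.1 completes the proof. ∎

The inexact experiments of [10] have $n=2\cdot10^4$, for which $W_n\approx8.9\cdot10^{-3}$. If $L/\mu=10^4$, then $\gamma W_n\approx1.8\cdot10^{-4}$. Both values exceed the tolerance floor $10^{-6}$ used there.

## 6. Conclusions.

Under persistent gradient noise and for odd solvers, the classical condition $\delta<1$ for inexact Newton methods becomes $\delta<\delta_*$. Among laws with no atom at the origin, the largest Euclidean threshold is the Wallis integral $W_n$, attained exactly by radially nonincreasing densities. For such noise the Newton systems never need to be solved with increasing accuracy. The fixed tolerance must, however, be of order $n^{-1/2}$ in the worst case, whatever the noise level and the residual norm.

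Two constants remain undetermined. We do not know whether the term $-2$ in Theorem 4.5 can be removed, which would make $W_n$ exactly optimal among all norms. For CG with exact Hessians and isotropic Gaussian noise, our results place the worst-case threshold only between $W_n$ and $3.2\,W_n$, for large odd $n$.
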